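\documentclass[a4paper,fleqn,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{On the Cost of Spectral Clustering in Algebraic Multigrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Exact spectral clustering makes a multigrid K-cycle direct, but the
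  known construction uses dense Schur complements. We ask whether
  allowing more clusters permits cheaper coarse problems. Consider a
  positive definite block tridiagonal matrix with $\ell$ layers of $w$
  unknowns and nonsingular couplings. Among positive definite
  preconditioners whose inverses have rank at most $s\le w$ on the
  off-diagonal blocks beyond bandwidth $r$, the least possible number
  of distinct eigenvalues is exactly
  $1+\lceil(1-s/w)\lfloor(\ell-1)/(r+1)\rfloor\rceil$. The lower bound
  extends to non-Hermitian problems, in terms of the minimal
  polynomial. For such matrices on a grid of $N$ points, we then show
  that a K-cycle with one fixed preconditioner per level, exact on
  every level, needs work $\Omega(N\log N)$ in two dimensions and
  $\Omega(N^{4/3})$ in three, in a model that charges each level for
  full stencils. These are the costs of a solve by nested dissection.
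\end{abstract}

\section{Introduction}\label{sec:intro}

A preconditioner that leaves $k$ distinct eigenvalues, and no Jordan
blocks, lets a Krylov subspace method finish in $k$ iterations.
\citet{LMO2025} constructed a symmetric two-level method with $k=2$
from a block Jacobi smoother and the ideal transfer operators. Used
recursively, it makes the K-cycle of \citet{NotayVassilevski2008} a
direct solver. Its coarse matrix is the Schur complement, as in block
Gaussian elimination, which has $k=1$. The second iteration therefore
brings no saving on the coarse level.

It is natural to ask whether further iterations could. A designer of
such a method is free to change:
\begin{itemize}
\item the smoother and its parameters, even from point to point;
\item the restriction and prolongation;
\item the coarse matrix, which need not be of Galerkin type, and
\item the number of clusters.
\end{itemize}
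There seems to be room for a trade. With standard coarsening in two
dimensions, a K-cycle with bounded stencils and at most three
iterations per level has linear cost, so three clusters would give a
direct solver in $O(N)$ operations. A count of ranks does not exclude
this. A coarse grid line holds half as many unknowns as a fine one, so
two coarse solves can move as much information across the domain as the
exact inverse does.

This manuscript determines the terms of the trade for layered matrices,
a class that contains the five- and seven-point discretizations of
diffusion problems with arbitrary positive coefficients. We work in
exact arithmetic, and each Krylov method uses one fixed preconditioner.
There are two main results.

Theorem~\ref{thm:two} bounds the number of clusters in terms of the
bandwidth $r$ of the local part of a preconditioner and the rank $s$ of
its long-range part. The bound is attained for every Hermitian positive
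definite (HPD) layered matrix. It shows that a coarse problem with
separators of half the fine size can only halve the number of
iterations needed with no coarse problem at all. For fixed $r$ this
number is proportional to the diameter of the grid.

Theorem~\ref{thm:multi} treats any number of levels and any iteration
counts. It bounds from below the size, the separators and the stencil
radius of the coarse problems of a direct K-cycle. If each level is
charged for full stencils, it follows that no direct K-cycle improves
on nested dissection by more than a constant factor in two or three
dimensions.

Both results come from one inequality, Proposition~\ref{prop:key}, on
the positions of the nonzero minors of a matrix, its inverse and its
preconditioner. It needs no symmetry, periodicity or bounds on the
coefficients.

The remainder is arranged as follows:
Section~\ref{sec:background} fixes the setting;
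Sections~\ref{sec:two} and~\ref{sec:multi} state the two-level and
multilevel results;
Section~\ref{sec:reach} develops the inequality;
Section~\ref{sec:proofs} proves the theorems;
Section~\ref{sec:practice} applies them to familiar methods;
and Section~\ref{sec:conclusion} lists their limits and some open
questions.

\subsection{Existing results}

Preconditioners that leave a minimal polynomial of low degree are known
in several settings:
\begin{itemize}
\item block preconditioners with exact Schur complements
  \citep{MurphyGolubWathen2000,Ipsen2001};
\item two-grid methods with tuned Jacobi parameters, for a
  one-dimensional model problem \citep{Kaya2021} and for general
  $2\times2$ block matrices \citep{LMO2025};
\item Schwarz methods with exact transmission conditions on strips,
  which finish in as many steps as there are strips
  \citep{NatafRogierDeSturler1994};
\item domain decomposition methods that finish in one or two steps by
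  communicating complete interface data
  \citep{GanderKwok2011,GanderHalpernSantugini2018}.
\end{itemize}
These are constructions. In the notation above, the Schwarz methods on
strips have $s=0$, where our lower bound reduces to the usual bound on
the speed of propagation. The last item corresponds to $s\ge w$, where
nothing is obstructed. Our subject is the range $0<s<w$, which contains
ordinary multigrid, and we know of no earlier sharp result there.
\citet{Farrell2016} controls the number of distinct eigenvalues under a
perturbation of low rank, but a multigrid coarse correction has rank
proportional to $N$.

The classical lower bounds for direct solvers on grids are due to
\citet{George1973} and \citet{HoffmanMartinRose1973}; see also
\citet{LiptonRoseTarjan1979}. They count the fill and the operations of
Gaussian elimination over all orderings, in the graph model, which
ignores cancellation. They say nothing about a method that is exact
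because its parameters produce cancellation, or whose coarse matrices
are not Schur complements. Theorem~\ref{thm:multi} covers such methods,
for each individual matrix, under its own assumption on how work is
counted.

Two older ideas enter the proofs. Proposition~\ref{prop:key} is modeled
on the inequalities of \citet{Weyl1949} between eigenvalues and
singular values. The construction that attains the bound starts from
the low-rank tearing of a tridiagonal matrix used by
\citet{Cuppen1981}.

\section{Background}\label{sec:background}

We write $X[\cI,\cJ]$ for the submatrix of $X$ with rows $\cI$ and
columns $\cJ$. When rows and columns carry a real coordinate,
$X[\le a,>b]$ has the rows with coordinate at most $a$ and the columns
with coordinate greater than $b$. The \emph{bandwidth} of $X$ is the
largest distance between the coordinates of the row and the column of a
nonzero entry. We use the nullity theorem
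\citep{FiedlerMarkham1986,StrangNguyen2004} in the following form: if
$X$ is nonsingular and $\cI^c$ is the complement of $\cI$, then
\begin{equation}\label{eq:nullity}
  \rank X^{-1}[\cI,\cI^c]=\rank X[\cI,\cI^c].
\end{equation}

\begin{definition}\label{def:layered}
  A complex block tridiagonal matrix $L=(L_{a,b})$ with $\ell\ge2$
  block rows of size $w$ is \emph{layered} if the blocks $L_{a,a+1}$
  are nonsingular, and so is every principal submatrix formed by
  consecutive block rows. We call the block rows \emph{layers}, use the
  layer number as the coordinate, and set $N=\ell w$.
\end{definition}

The condition on principal submatrices holds for HPD matrices, for
matrices with a positive definite Hermitian part, and for nonsingular
M-matrices. Five- and seven-point matrices of these kinds with nonzero
couplings are thus layered, the layers being grid lines or grid planes.

\begin{definition}\label{def:clustering}
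  Let $k\ge1$ and $q\ge0$. A matrix $M^{-1}$ is
  \emph{$(k,q)$-clustering} for $L$ if it is nonsingular and
  $\rank\pi(M^{-1}L)\le q$ for some monic polynomial $\pi$ of degree
  $k$.
\end{definition}

If $M^{-1}L$ is diagonalizable, this says that all but $q$ eigenvalues,
counted with multiplicity, lie in a set of $k$ points. The case $q=0$
says that the minimal polynomial has degree at most $k$. This is the
condition for preconditioned GMRES, or CG in the HPD case, to solve
every system with matrix $L$ in at most $k$ iterations; see
\citet[Chapter~2]{LiesenStrakos2013}. Nonsingularity of $M^{-1}$ is
necessary for this, since the iterates from a zero initial guess lie in
its range.

A two-level method with coarse matrix $M_0$ has the form
\begin{equation}\label{eq:twolevel}
  M^{-1}=G+PM_0^{-1}R .
\end{equation}
Here the smoothing is absorbed into $G$, $P$ and $R$. If $E_1$ and
$E_2$ are the error propagation operators of pre- and post-smoothing,
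and $\tilde P,\tilde R$ are the original transfer operators, then
\begin{equation}\label{eq:absorb}
  G=(I-E_2E_1)L^{-1},\qquad P=E_2\tilde P,\qquad R=\tilde RLE_1L^{-1}.
\end{equation}
When $E_1$ and $E_2$ are products of factors $I-\alpha_iS^{-1}L$, the
inverse of $L$ cancels from these expressions. A local smoother
therefore gives local $G$, $P$ and $R$.

\section{Clustering on two levels}\label{sec:two}

For an integer $r\ge0$, define the \emph{far-field rank}
\begin{equation*}
  s_r(M^{-1}):=\max_a\ \rank M^{-1}[\le a,>a+r].
\end{equation*}
It vanishes if $M^{-1}$ has bandwidth at most $r$. For the exact
inverse of a layered matrix it equals $w$ whenever $r\le\ell-2$, by
\eqref{eq:nullity} and Lemma~\ref{lem:interlace} below.

\begin{theorem}\label{thm:two}
  Let $L$ be layered, let $r\ge0$ and $0\le s\le w$ be integers, and
  set
  \begin{equation*}
    J:=\left\lfloor\frac{\ell-1}{r+1}\right\rfloor,\qquad
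    \Delta:=J(w-s).
  \end{equation*}
  \begin{enumerate}[(i)]
  \item If $M^{-1}$ is $(k,q)$-clustering for $L$ and
    $s_r(M^{-1})\le s$, then
    \begin{equation}\label{eq:tradeoff}
      (k-1)w+q\ge\Delta .
    \end{equation}
  \item If $L$ is HPD, there is an HPD matrix $M$ with
    $s_r(M^{-1})\le s$ such that $M^{-1}L$ has the eigenvalue $1$ with
    multiplicity $N-\Delta$, and $\lceil\Delta/w\rceil$ further distinct
    eigenvalues, all but at most one of multiplicity $w$.
  \end{enumerate}
  In particular, for HPD $L$ the least number of distinct eigenvalues
  of $M^{-1}L$, over all HPD $M$ with $s_r(M^{-1})\le s$, is
  \begin{equation*}
    1+\left\lceil\Bigl(1-\frac sw\Bigr)
      \left\lfloor\frac{\ell-1}{r+1}\right\rfloor\right\rceil .
  \end{equation*}
\end{theorem}

The answer does not depend on the entries of $L$. The single matrix in
(ii) gives equality in \eqref{eq:tradeoff} for every $k$ with
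$(k-1)w\le\Delta$. Since (i) allows non-Hermitian preconditioners,
symmetry costs no additional iterations.

To apply the theorem to \eqref{eq:twolevel}, give each coarse unknown a
real coordinate. We call $\max_y\rank M_0[\le y,>y]$ the \emph{front}
of $M_0$. It is at most the number of coarse unknowns on one side of a
cut that are coupled to the other side.

\begin{corollary}\label{cor:two}
  Let $L$ be layered and let \eqref{eq:twolevel} be $(k,q)$-clustering.
  Suppose that $G$ has bandwidth at most $r$, that the bandwidths of
  $P$ and $R$ add up to at most $r$, and that $M_0$ has front at most
  $s\le w$. Then \eqref{eq:tradeoff} holds.
\end{corollary}
\begin{proof}
  Fix $a$ and let $y$ be $a$ plus the bandwidth of $P$. Then
  \begin{equation*}
    M^{-1}[\le a,>a+r]=P[\le a,\le y]\;M_0^{-1}[\le y,>y]\;R[>y,>a+r],
  \end{equation*}
  and the middle factor has rank at most $s$ by \eqref{eq:nullity}.
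\end{proof}

Thus, with $k$ and $r$ bounded and $q=0$, the coarse front must be at
least $w(1-O(1/\ell))$. It must be essentially as large as a fine
layer.

\section{Direct K-cycles}\label{sec:multi}

We now place the unknowns of $L$ at the points of
$\{1,\dots,\ell\}^d$, $d\ge2$, and assume that $L$ is layered with
respect to the first coordinate. Hence $w=\ell^{d-1}$ and $N=\ell^d$.
Coarse unknowns may sit anywhere in $[1,\ell]^d$, and several may share
a position. Each equation has the position of the corresponding
unknown. The \emph{radius} of a matrix is the largest distance, in the
maximum norm, between the row and the column of a nonzero entry.

\begin{definition}\label{def:kcycle}
  A \emph{direct K-cycle} for $L$ has levels $j=0,\dots,p$, with $N_j$
  unknowns and a nonsingular matrix $L_j$ on level $j$, and $L_0=L$.
  The system on level $j$ is solved by $k_j$ Krylov iterations with the
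  preconditioner
  \begin{equation*}
    M_j^{-1}=G_j+P_jL_{j+1}^{-1}R_j\quad(j<p),\qquad M_p^{-1}=G_p,
  \end{equation*}
  which is $(k_j,0)$-clustering for $L_j$. The inverse $L_{j+1}^{-1}$
  is applied by recursion. The level has \emph{stencil radius}
  $r_j\in[1,\ell]$ and $\mu_j\ge1$ \emph{sweeps} if $L_j$ has radius at
  most $r_j$ and $G_j,P_j,R_j$ have radius at most $\mu_jr_j$.
\end{definition}

The last condition holds when an iteration on level $j$ consists, apart
from the coarse solve and vector operations, of $\mu_j$ products with
matrices of radius at most $r_j$. A direct coarsest solve is the case
$G_p=L_p^{-1}$, $k_p=1$. The K-cycle of \citet{LMO2025} has $k_j=2$,
and multilevel block elimination has $k_j=1$. No relation between $L_j$
and $L_{j+1}$ is assumed beyond the clustering.

In total, $K_j:=k_0k_1\cdots k_j$ iterations are performed on level
$j$. Let $c_j$ be the number of ordered pairs of unknowns of level $j$
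at distance at most $r_j$, which is the number of entries of a full
stencil matrix of that radius. We define
\begin{equation}\label{eq:work}
  W:=\sum_{j=0}^pK_j\mu_jc_j,\qquad
  \sigma_j:=1+\sum_{i<j}K_i\mu_ir_i .
\end{equation}
The \emph{work} $W$ charges each sweep for a full stencil and charges
nothing for the setup. It is proportional to the operation count when
the stencils on each level are a fixed fraction full. The number
$\sigma_j$ measures how far the sweeps on the levels finer than $j$ can
move information during one solve.

\begin{theorem}\label{thm:multi}
  Every direct K-cycle for a layered matrix on $\{1,\dots,\ell\}^d$ has
  the following properties.
  \begin{enumerate}[(i)]
  \item On each level, with cuts taken in the first coordinate,
    \begin{equation*}
      \frac1{\ell-1}\int_1^\ell\rank L_j[\le y,>y]\,dy
      \ \ge\ w\left(1-\frac{4(\sigma_j-1)}{\ell-1}\right).
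    \end{equation*}
  \item If $0\le j\le p+1$ and $8\sigma_j<\ell$, then $j\le p$ and
    \begin{equation*}
      N_j\ge\frac N{48\,\sigma_j},\qquad N_jr_j\ge\frac N2 .
    \end{equation*}
  \item The work satisfies
    \begin{equation*}
      W\ge\frac N{384}\ln\frac\ell8\quad(d=2),\qquad
      W\ge2^{-d-5}N(\ell-8)\quad(d\ge3).
    \end{equation*}
  \end{enumerate}
\end{theorem}

Parts (i) and (ii) do not involve the cost model. Suppose that $k_j$
and $\mu_j$ are bounded and that $r_j$ grows at most geometrically.
Then (i) says that the average front stays close to $w$ on a number of
levels proportional to $\log N$. Part (iii) needs no assumption on the
growth of $k_j$, $\mu_j$ or $r_j$. Section~\ref{sec:nd} shows that its
orders are attained.

\section{Analysis of the reach}\label{sec:reach}

In this section every row and column index $i$ carries a real
\emph{height} $h(i)$, and $h(\cI):=\sum_{i\in\cI}h(i)$. The rows and
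the columns of a square matrix may have different heights. We only
require that heights agree on indices that are identified in a sum or a
product. In particular, $L$ maps unknowns to equations, while $L^{-1}$
and $M^{-1}$ map equations to unknowns.

\subsection{Minors}

\begin{definition}
  For an integer $t\ge0$, the \emph{$t$-reach} of a matrix $X$ is
  \begin{equation*}
    \tau_t(X):=\max\bigl\{h(\cJ)-h(\cI)\ :\ |\cI|=|\cJ|\le t,\
    \det X[\cI,\cJ]\neq0\bigr\}.
  \end{equation*}
  The empty minor is included, so $\tau_t(X)\ge0$. We write
  $\tau_\infty(X)$ for the maximum over all $t$.
\end{definition}

The $1$-reach is the upper bandwidth. The $t$-reach is nondecreasing in
$t$, and measures the total distance over which $X$ can move $t$
independent pieces of data.

\begin{lemma}\label{lem:reach}
  For all $t$, and with heights as the coordinate,
  \begin{enumerate}[(a)]
  \item $\tau_t(X)\le t\,\tau_1(X)$;
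  \item $\tau_t(XY)$ and $\tau_t(X+Y)$ are at most
    $\tau_t(X)+\tau_t(Y)$;
  \item $\tau_t(X)\le\int_{\mathbb R}\rank X[\le y,>y]\,dy$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A nonzero minor has a nonzero term in its Leibniz expansion, which
  gives (a). The bound for $XY$ follows from the Cauchy--Binet formula.
  A minor of $X+Y$ is a signed sum of products
  $\det X[\cI_1,\cJ_1]\det Y[\cI_2,\cJ_2]$ over partitions of its rows
  and columns, which gives the bound for $X+Y$.

  For (c), let $X[\cI,\cJ]$ be nonsingular, and let $\cI_y,\cJ_y$
  consist of its indices of height at most $y$. The rows $\cI_y$ of
  this submatrix are independent, so
  $|\cI_y|\le|\cJ_y|+\rank X[\le y,>y]$. Now integrate, using
  $h(\cJ)-h(\cI)=\int(|\cI_y|-|\cJ_y|)\,dy$.
\end{proof}

The inverse of a layered matrix has a large reach because of the
following minors.

\begin{lemma}\label{lem:interlace}
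  Let $L$ be layered and let
  $1\le a_1<b_1<\dots<a_\gamma<b_\gamma\le\ell$. The submatrix of
  $L^{-1}$ with row layers $a_1,\dots,a_\gamma$ and column layers
  $b_1,\dots,b_\gamma$ is nonsingular.
\end{lemma}
\begin{proof}
  Suppose that $L\bv u$ is supported on the layers $b_i$ and that
  $\bv u$ vanishes on the layers $a_i$. We must show $\bv u=\bv0$. Set
  $b_0=0$ and assume that $\bv u$ vanishes on all layers up to
  $b_{i-1}$. On the layers strictly between $b_{i-1}$ and $a_i$ it then
  solves a homogeneous system with a nonsingular principal submatrix,
  so it vanishes there. The equations of the layers $a_i,\dots,b_i-1$
  are homogeneous too. As the blocks $L_{a,a+1}$ are nonsingular, they
  show in turn that $\bv u$ vanishes on the layers $a_i+1,\dots,b_i$.
  By induction $\bv u$ vanishes up to layer $b_\gamma$, and the
  trailing principal submatrix handles the remaining layers.
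\end{proof}

\subsection{Subspaces}

For a subspace $\cV$ with basis matrix $V$, set
\begin{equation*}
  \nu(\cV):=\min\bigl\{h(\cI)\ :\ |\cI|=\dim\cV,\ \det V[\cI,:]\neq0\bigr\},
  \qquad\nu(\{\bv0\}):=0 .
\end{equation*}
This does not depend on the basis.

\begin{lemma}\label{lem:nu}\leavevmode
  \begin{enumerate}[(a)]
  \item If $X$ is nonsingular and $\dim\cV\le t$, then
    $\nu(X\cV)\ge\nu(\cV)-\tau_t(X)$.
  \item If $\cV\cap\cV'=\{\bv0\}$, then
    $\nu(\cV\oplus\cV')\ge\nu(\cV)+\nu(\cV')$.
  \item If $\cV\subset\cU$, there is a subspace $\cV'$ with
    $\cU=\cV\oplus\cV'$ and $\nu(\cU)=\nu(\cV)+\nu(\cV')$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (a) follows from the Cauchy--Binet formula and (b) from the
  Laplace expansion.

  For (c), order the indices by nondecreasing height, and call the
  first nonzero position of a vector its pivot. If the columns of $V$
  have distinct pivots, then $\nu(\Ran V)$ is the sum of the heights of
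  the pivots. Indeed, the minor on the pivot rows is triangular and
  nonzero, while a nonzero term of any maximal minor takes from each
  column an entry at or after its pivot. By Gaussian elimination, $\cV$
  has a basis with distinct pivots, and this extends to a basis of
  $\cU$ with distinct pivots. Let $\cV'$ be spanned by the added
  vectors.
\end{proof}

\subsection{Invariant subspaces of the preconditioned system}

Writing $L^{-1}$ as a polynomial in $M^{-1}L$ times $M^{-1}$ suggests
that the reach of $M^{-1}$ should be counted $k$ times. The next result
shows that it counts only once, at the price of larger minors.

\begin{proposition}\label{prop:key}
  Let $L$ be any nonsingular matrix and let $M^{-1}$ be
  $(k,q)$-clustering for $L$. For all heights and all $t$,
  \begin{equation}\label{eq:key}
    \tau_t(L^{-1})\le\tau_{kt+q}(M^{-1})+\tau_{(k-1)t+q}(L).
  \end{equation}
\end{proposition}
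\begin{proof}
  Choose $\cI,\cJ$ attaining $\tau_t(L^{-1})$. The right-hand side of
  \eqref{eq:key} is nondecreasing in $t$, so we may assume $|\cJ|=t$.
  Let $\cF$ be spanned by the coordinate vectors indexed by $\cJ$, and
  let $\cV:=L^{-1}\cF$. Then $\nu(\cF)=h(\cJ)$ and $\nu(\cV)\le h(\cI)$,
  so
  \begin{equation}\label{eq:gain}
    \tau_t(L^{-1})\le\nu(\cF)-\nu(\cV).
  \end{equation}

  The matrix $Z:=LM^{-1}$ is similar to $M^{-1}L$. With $\pi$ as in
  Definition~\ref{def:clustering}, the subspace
  \begin{equation*}
    \cK:=\cF+Z\cF+\dots+Z^{k-1}\cF+\Ran\pi(Z)
  \end{equation*}
  is invariant under $Z$ and has dimension at most $kt+q$. Since $Z$ is
  nonsingular, $Z\cK=\cK$. In other words, the preconditioner and the
  exact inverse map $\cK$ onto the same subspace,
  \begin{equation*}
    \cU:=M^{-1}\cK=L^{-1}\cK .
  \end{equation*}

  As $\cV\subset\cU$, we may take $\cV'$ from Lemma~\ref{lem:nu}(c).
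  Then $\dim\cV'\le(k-1)t+q$ and $\cK=\cF\oplus L\cV'$. Applying parts
  (a) and (b) of that lemma,
  \begin{align*}
    \nu(\cV)+\nu(\cV')=\nu(\cU)
    &\ge\nu(\cK)-\tau_{kt+q}(M^{-1})\\
    &\ge\nu(\cF)+\nu(\cV')-\tau_{(k-1)t+q}(L)-\tau_{kt+q}(M^{-1}).
  \end{align*}
  Cancel $\nu(\cV')$ and use \eqref{eq:gain}.
\end{proof}

\section{Spectral clustering and its cost}\label{sec:proofs}

\subsection{The two-level lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
  For $j=1,\dots,J$, put $b_j:=j(r+1)$ and $a_j:=b_j-r$. The windows
  $\{a_j,\dots,b_j\}$ are disjoint subsets of $\{1,\dots,\ell-1\}$.
  Give the unknowns of layer $i$ the height $\#\{j:a_j<i\}$, and the
  equations of layer $i$ the height $\#\{j:b_j<i\}$. We estimate the
  three terms of \eqref{eq:key} with $t=w$.

  The unknowns of layer $1$ have height $0$ and the equations of layer
  $\ell$ have height $J$. Lemma~\ref{lem:interlace}, for this one pair
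  of layers, gives $\tau_w(L^{-1})\ge Jw$.

  An equation of layer $i$ involves only unknowns of layers at most
  $i+1$. Their height exceeds its own by at most
  $\#\{j:a_j\le i\le b_j\}\le1$. Hence $\tau_1(L)\le1$, and
  $\tau_{(k-1)w+q}(L)\le(k-1)w+q$ by Lemma~\ref{lem:reach}(a).

  Finally, consider the rows of $M^{-1}$ of height at most $y$ and its
  columns of height greater than $y$. For $j-1\le y<j$, they form the
  block with row layers at most $a_j$ and column layers greater than
  $a_j+r$, which has rank at most $s$. For $y\notin[0,J)$ the block is
  empty. Lemma~\ref{lem:reach}(c) gives $\tau_\infty(M^{-1})\le Js$.

  Altogether $Jw\le Js+(k-1)w+q$.
\end{proof}

\subsection{Attaining the bound}\label{sec:attain}

Let $L$ be HPD and layered. If $\Delta=0$ we take $M=L$, so assume
$\Delta\ge1$. We shall take $M=L+YY^*$, where $Y$ has $\Delta$ columns
and removes $\delta:=w-s$ of the couplings across each of $J$ cuts. The
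task is to choose $Y$ so that the new eigenvalues have multiplicity
$w$.

We partition the column numbers $t=1,\dots,\Delta$ in two ways. Column
$t$ belongs to the \emph{cut} $j(t):=\lceil t/\delta\rceil$ and to the
\emph{group} $g(t):=\lceil t/w\rceil$. A matrix
$X=[\bv x_1,\dots,\bv x_\Delta]$ is \emph{admissible} if it has full
column rank and each $\bv x_t$ is supported on the layer
$b_{j(t)}=j(t)(r+1)$. The admissible matrices form an open subset of a
linear space.

Let $X_{(g)}$ contain the columns of group $g$, and $X_{<g}$ those of
the earlier groups. In the block Cholesky factorization of $X^*L^{-1}X$
by groups, the pivot blocks are
\begin{equation*}
  \Theta_g(X)=X_{(g)}^*C_gX_{(g)},\qquad
  C_g:=L^{-1}-L^{-1}X_{<g}\bigl(X_{<g}^*L^{-1}X_{<g}\bigr)^{-1}X_{<g}^*L^{-1},
\end{equation*}
with $C_1=L^{-1}$. The matrix $C_g$ is positive semidefinite with
kernel $\Ran X_{<g}$. Let $\Theta(X)$ be the block diagonal matrix of
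the pivots. Derivatives below are taken over the reals.

\begin{lemma}\label{lem:pivots}
  There is an admissible $X^0$ such that $\Theta(X^0)=I$ and the
  derivative of $\Theta$ at $X^0$ maps onto the Hermitian block diagonal
  matrices.
\end{lemma}
\begin{proof}
  We first record a uniqueness property. Suppose that $L\bv u$ vanishes
  on all layers beyond $a'$, and that $\bv u$ vanishes on a layer
  $a\ge a'$. Then $\bv u$ vanishes on layer $a'$. Indeed, the trailing
  principal submatrix shows that it vanishes beyond $a$. The equations
  of the layers $a,a-1,\dots,a'+1$ then carry this back to $a'$, because
  the blocks $L_{i,i-1}=L_{i-1,i}^*$ are nonsingular.

  Write $\bv u_t:=C_{g(t)}\bv x_t$. Then $L\bv u_t$ is a combination of
  $\bv x_1,\dots,\bv x_t$, so it vanishes beyond the layer of $\bv x_t$.
  We choose the columns in order so that, with $t'$ ranging over the
  indices $t'\le t$ in the group of $t$:
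  \begin{enumerate}[(a)]
  \item $\bv u_{t'}^*\bv x_t=0$ for $t'<t$, and $\bv u_t^*\bv x_t=1$;
  \item the restrictions of the $\bv u_{t'}$ to the layer of $\bv x_t$
    are linearly independent.
  \end{enumerate}
  Condition (a) says that the pivots are identity matrices. In
  particular, the columns of completed groups are independent, so the
  next $C_g$ is defined.

  Consider step $t$, with group $g$ and layer $a$. Let $n_1\le w-1$ be
  the number of earlier columns in group $g$, and let $n_2$ be the
  number of columns of $X_{<g}$ on layer $a$. If $n_2>0$, the $n_1$
  columns lie on layer $a$ too, and so $n_1+n_2\le\delta-1$. In either
  case $n_1+n_2<w$. Hence some nonzero $\bv x_t$ on layer $a$ is
  orthogonal to the $n_1$ earlier vectors $\bv u_{t'}$ and to all
  columns of $X_{<g}$. It is not in the kernel of $C_g$, so it can be
  scaled to satisfy (a).

  If $n_1>0$, the earlier $\bv u_{t'}$ are independent on the layer of
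  $\bv x_{t-1}$, by (b) at step $t-1$. The uniqueness property, applied
  to their linear combinations, shows that they are independent on
  layer $a$. They are orthogonal to $\bv x_t$ and $\bv u_t$ is not, so
  (b) holds at step $t$. This constructs $X^0$.

  For the derivative, list the upper triangular entries of the pivots
  column by column. Those in column $t$ depend only on
  $\bv x_1,\dots,\bv x_t$. Their derivative with respect to $\bv x_t$,
  in a direction $\bv y$ supported on its layer, is
  \begin{equation*}
    \bigl((\bv u_{t'}^*\bv y)_{t'<t},\ 2\operatorname{Re}\bv u_t^*\bv y\bigr).
  \end{equation*}
  By (b), this maps onto $\mathbb C^{n_1}\times\mathbb R$. The full
  derivative is block triangular with surjective diagonal blocks, so it
  is surjective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
  \emph{The far-field rank.} For admissible $X$, let
  $X_j\in\mathbb C^{w\times\delta}$ be the block formed by the columns
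  of cut $j$ on layer $b_j$. Define $X'\in\mathbb C^{N\times\Delta}$ by
  letting its columns for cut $j$ be supported on layer $b_j+1$, where
  they equal
  \begin{equation*}
    -L_{b_j+1,b_j}X_j(X_j^*X_j)^{-1}.
  \end{equation*}
  For a positive diagonal matrix $\Sigma$, set
  \begin{equation*}
    Y:=X\Sigma+X'\Sigma^{-1},\qquad M:=L+YY^* .
  \end{equation*}
  Then $M$ is HPD and block tridiagonal, and
  \begin{equation*}
    M_{b_j,b_j+1}=\bigl(I-X_j(X_j^*X_j)^{-1}X_j^*\bigr)L_{b_j,b_j+1}
  \end{equation*}
  has rank $s$. By \eqref{eq:nullity}, so does $M^{-1}[\le b_j,>b_j]$.
  If $1\le a$ and $a+r<\ell$, the set $\{a,\dots,a+r\}$ contains some
  $b_j$, and $M^{-1}[\le a,>a+r]$ is a submatrix of that block. Hence
  $s_r(M^{-1})\le s$.

  \emph{The spectrum.} Let $k:=1+\lceil\Delta/w\rceil$ and
  $\Sigma:=\operatorname{diag}(\varepsilon^{g(t)-k})_{t=1}^\Delta$. We
  claim that for small $\varepsilon>0$ we can choose $X$ so that
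  $Y^*L^{-1}Y$ is unitarily similar to $\Sigma^2$. Since
  $L^{-1}M=I+L^{-1}YY^*$, the eigenvalues of $M^{-1}L$ are then $1$,
  with multiplicity $N-\Delta$, and $(1+\varepsilon^{2(g-k)})^{-1}$, with
  multiplicity equal to the size of group $g$. These are distinct for
  $\varepsilon<1$, so the claim proves the theorem.

  For $\Gamma$ strictly block lower triangular with respect to the
  groups, define
  \begin{align*}
    \Phi&:=\exp\bigl(\Gamma-\Sigma^{-2}\Gamma^*\Sigma^2\bigr),\\
    F(X,\Gamma,\varepsilon)&:=(X+X'\Sigma^{-2})^*L^{-1}(X+X'\Sigma^{-2})-\Phi\Phi^* .
  \end{align*}
  The entries of $\Sigma^{-2}$ and of $\Sigma^{-2}\Gamma^*\Sigma^2$ are
  multiples of positive integer powers of $\varepsilon$. Thus $F$ is a
  smooth map into the Hermitian matrices, also at $\varepsilon=0$, where
  \begin{equation*}
    F(X,\Gamma,0)=X^*L^{-1}X-e^\Gamma e^{\Gamma^*}.
  \end{equation*}

  Consider $\Psi(\Gamma,\Theta):=e^\Gamma\Theta e^{\Gamma^*}$ for block
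  diagonal HPD $\Theta$. By the block Cholesky factorization, $\Psi$ is
  a diffeomorphism onto the HPD matrices. Write
  $X^*L^{-1}X=\Psi(\Gamma(X),\Theta(X))$. With $X^0$ from
  Lemma~\ref{lem:pivots} and $\Gamma^0:=\Gamma(X^0)$, we have
  $F(X^0,\Gamma^0,0)=0$. The derivative there in a direction
  $(\dot X,\dot\Gamma)$ is
  \begin{equation*}
    D\Psi(\Gamma^0,I)\bigl[D\Gamma(X^0)\dot X-\dot\Gamma,\ D\Theta(X^0)\dot X\bigr],
  \end{equation*}
  which is surjective by that lemma. The implicit function theorem
  gives a zero of $F$, with $X$ admissible, for every small
  $\varepsilon>0$.

  The matrix
  \begin{equation*}
    Q:=\Sigma\Phi\Sigma^{-1}
    =\exp\bigl(\Sigma\Gamma\Sigma^{-1}-\Sigma^{-1}\Gamma^*\Sigma\bigr)
  \end{equation*}
  is the exponential of a skew-Hermitian matrix, hence unitary. At a
  zero of $F$,
  \begin{equation*}
    Y^*L^{-1}Y=\Sigma\Phi\Phi^*\Sigma=Q\Sigma^2Q^*,
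  \end{equation*}
  as claimed.
\end{proof}

\begin{remark}\label{rmk:realize}
  This $M$ is itself a two-level method. Change basis unitarily in each
  layer $b_j+1$ so that $M_{b_j,b_j+1}$ acts only on $s$ unknowns, and
  declare these coarse. The remaining unknowns decouple into slabs of
  at most $r+1$ layers. Block elimination then writes $M^{-1}$ as
  \eqref{eq:twolevel}, with $G$, $P$, $R=P^*$ of bandwidth at most $r+1$
  and $M_0$ block tridiagonal with blocks of size $s$. So
  Corollary~\ref{cor:two} is sharp up to replacing $r$ by $2r+2$. The
  construction may be dense within layers and is ill-conditioned for
  small $\varepsilon$; we do not propose it as a solver.
\end{remark}

\subsection{The multilevel bounds}

Let $h:[1,\ell]^d\to\mathbb R$ be $1$-Lipschitz in the maximum norm.
Give all unknowns and equations, on all levels, the height of their
position. We use the conventions $N_{p+1}=0$ and
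$\tau_t(L_{p+1}^{-1})=0$.

\begin{lemma}\label{lem:chain}
  For a direct K-cycle, all $t$ and $0\le j\le p+1$,
  \begin{equation}\label{eq:chain}
    \tau_t(L^{-1})\le\tau_\infty(L_j^{-1})+4t(\sigma_j-1).
  \end{equation}
\end{lemma}
\begin{proof}
  The $1$-reach of a matrix is at most its radius. By
  Lemma~\ref{lem:reach}(a) and (b),
  \begin{equation*}
    \tau_{k_it}(M_i^{-1})\le\tau_{k_it}(L_{i+1}^{-1})+3k_it\mu_ir_i,
    \qquad\tau_{(k_i-1)t}(L_i)\le k_it\mu_ir_i .
  \end{equation*}
  Proposition~\ref{prop:key} therefore gives
  $\tau_t(L_i^{-1})\le\tau_{k_it}(L_{i+1}^{-1})+4k_it\mu_ir_i$. Apply
  this for $i=0,\dots,j-1$, with $t$ replaced by $k_0\cdots k_{i-1}t$ on
  level $i$, and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
  (i) Take $h(x)=x_1$ and $t=w$. Lemma~\ref{lem:interlace}, for the
  layers $1$ and $\ell$, gives $\tau_w(L^{-1})\ge w(\ell-1)$. By
  \eqref{eq:chain}, Lemma~\ref{lem:reach}(c) and \eqref{eq:nullity},
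  \begin{equation}\label{eq:front}
    w(\ell-1)\le\int_1^\ell\rank L_j[\le y,>y]\,dy+4w(\sigma_j-1).
  \end{equation}

  (ii) Let $\eta:=\lfloor8\sigma_j\rfloor$, so that
  $8(\sigma_j-1)\le\eta\le\ell-1$. Take the sawtooth function
  \begin{equation*}
    h(x):=\dist(x_1-1,2\eta\mathbb Z)\in[0,\eta].
  \end{equation*}
  It equals $0$ on the layers $a_i:=1+2\eta(i-1)$ and $\eta$ on the
  layers $b_i:=a_i+\eta$. Let $\gamma\ge1$ be the largest index with
  $b_\gamma\le\ell$. Then $\ell\le2\eta\gamma+\eta\le3\eta\gamma$, so
  $t:=\gamma w\ge N/(3\eta)$.

  Lemma~\ref{lem:interlace} gives $\tau_t(L^{-1})\ge t\eta$. A minor of
  $L_j^{-1}$ has at most $N_j$ rows, so
  $\tau_\infty(L_j^{-1})\le N_j\eta$. Now \eqref{eq:chain} yields
  $t\eta\le N_j\eta+t\eta/2$, and hence
  \begin{equation*}
    N_j\ge\frac t2\ge\frac N{6\eta}\ge\frac N{48\,\sigma_j}.
  \end{equation*}
  In particular $N_j>0$, so $j\le p$.

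  A row of $L_j$ at position $x$ is nonzero in $L_j[\le y,>y]$ only if
  $x_1\le y<x_1+r_j$. The integral in \eqref{eq:front} is thus at most
  $N_jr_j$, and $N_jr_j\ge w(\ell+3-4\sigma_j)\ge N/2$.

  (iii) Partition $[1,\ell]^d$ into at most $(2\ell/r_j)^d$ boxes with
  sides at most $r_j$. Any two unknowns in the same box are counted in
  $c_j$, so the Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:pairs}
    c_j\ge\frac{N_j^2r_j^d}{2^dN}.
  \end{equation}
  By (ii), there is a first index $j_*\le p+1$ with
  $8\sigma_{j_*}\ge\ell$, and the estimates of (ii) hold for all
  $j<j_*$. Recall that $K_j\mu_jr_j=\sigma_{j+1}-\sigma_j$ and
  $\sigma_0=1$.

  If $d\ge3$, we insert $N_jr_j\ge N/2$ twice in \eqref{eq:pairs} and
  obtain $c_j\ge2^{-d-2}Nr_j^{d-2}\ge2^{-d-2}Nr_j$. Therefore
  \begin{equation*}
    W\ge2^{-d-2}N(\sigma_{j_*}-1)\ge2^{-d-5}N(\ell-8).
  \end{equation*}
  If $d=2$, we insert each estimate of (ii) once and obtain
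  $c_j\ge Nr_j/(384\,\sigma_j)$. Therefore
  \begin{equation*}
    W\ge\frac N{384}\sum_{j<j_*}\frac{\sigma_{j+1}-\sigma_j}{\sigma_j}
    \ge\frac N{384}\ln\sigma_{j_*}\ge\frac N{384}\ln\frac\ell8 .\qedhere
  \end{equation*}
\end{proof}

\section{Consequences for familiar methods}\label{sec:practice}

\subsection{Standard coarsening and tensor lifting}

To keep the transfer operators sparse in two dimensions,
\citet[Section~7.3]{LMO2025} use tensor products of the one-dimensional
ones. The coarse matrix then has a nine-point stencil, and their
clustering theorem no longer applies. We can now say that no retuning
restores it.

Let $L$ be a layered five-point matrix on an $\ell\times\ell$ grid with
$\ell$ even, and coarsen by two in each direction. Allow arbitrary
entries in the $3\times3$ stencils of $\tilde P$ and $\tilde R$, any
nonsingular nine-point coarse matrix, and $m$ pre- and post-smoothings
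with arbitrary diagonal smoothers. By \eqref{eq:absorb}, the bandwidths
of $G$, $P$ and $R$ are at most $2m-1$, $m+1$ and $m+1$. The coarse
front is at most $\ell/2$. If the method is $(k,q)$-clustering,
Corollary~\ref{cor:two} with $r=2m+2$ gives
\begin{equation*}
  (k-1)\ell+q\ge\frac\ell2\left\lfloor\frac{\ell-1}{2m+3}\right\rfloor,
  \qquad\text{so}\qquad q\ge\frac N{4m+6}-k\ell .
\end{equation*}
For fixed $m$, exact termination thus needs $\Omega(\sqrt N)$
iterations. In the diagonalizable case, a fixed fraction of all
eigenvalues lies outside any set of $o(\sqrt N)$ points.

\subsection{Nested dissection}\label{sec:nd}

Let $L$ be HPD and layered with radius $1$. Let level $j$ consist of
the grid points with at least one coordinate divisible by $2^j$, and
let $L_j$ be the Schur complement on these points. Block elimination
from level $j$ to level $j+1$ is a direct K-cycle with $k_j=1$,
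$\mu_j=O(1)$ and $r_j=\min\{2^{j+1},\ell\}$. Each of the at most
$dN2^{-j}$ unknowns has $O(2^{j(d-1)})$ others within distance $r_j$.
Hence $c_j=O(N2^{j(d-2)})$, and summing over the levels gives the
following.

\begin{corollary}
  For every HPD layered matrix of radius $1$ on $\{1,\dots,\ell\}^d$,
  the least work \eqref{eq:work} of a direct K-cycle is
  $\Theta(N\log N)$ for $d=2$ and $\Theta(N^{4/3})$ for $d=3$, with
  constants independent of the matrix.
\end{corollary}

For $d\ge4$, nested dissection costs more than the bound
$\Omega(N\ell)$ of Theorem~\ref{thm:multi}, but that bound cannot be
improved for all matrices. Take an irreducible HPD tridiagonal matrix
of order $\ell$ with equally spaced eigenvalues, and let $L$ be the
Kronecker sum of $d$ copies. Then $L$ has $d(\ell-1)+1$ distinct
eigenvalues, so unpreconditioned CG is a one-level direct K-cycle with
$W=O(N\ell)$.

\subsection{Varying preconditioners}\label{sec:flexible}

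The assumption of a fixed preconditioner cannot be dropped from
Theorem~\ref{thm:two}. For the five-point Dirichlet Laplacian with $w$
even, a sine transform within the layers splits $L$ into $w$
independent tridiagonal systems. Let $M_1^{-1}$ solve half of them and
act as the identity on the others, and let $M_2^{-1}$ do the reverse.
Both are HPD with far-field rank $s_0=w/2$, and
\begin{equation*}
  (I-M_2^{-1}L)(I-M_1^{-1}L)=0 .
\end{equation*}
Two different preconditioners of this rank therefore solve the system
in two steps. Any single one needs $1+\lceil(\ell-1)/2\rceil$ Krylov
iterations for some right-hand side. In particular, an argument that
only counts the rank available to each application cannot prove
Theorem~\ref{thm:two}.

\section{Conclusion and future work}\label{sec:conclusion}

For layered matrices, a bounded number of exact clusters with local
smoothing and transfer requires a coarse front of essentially full
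size. Theorem~\ref{thm:two} gives the rate of exchange, exactly so in
the HPD case: each further cluster makes up for $w$ missing units of
rank, summed over the $J$ cuts. Theorem~\ref{thm:multi} carries this
through the hierarchy. The large fronts in the method of
\citet{LMO2025} are thus not an artifact of its choice of operators.

The results concern exact termination. They do not limit multigrid as
an iterative method, nor direct solvers with approximately compressed
fronts. We have proved sharpness only for HPD matrices.

\subsection{Other cost models}

The work \eqref{eq:work} overcharges methods that use sparse long-range
operations, such as fast transforms. It also overcharges methods that
update few unknowns at a time, such as the marching algorithms of
\citet{BankRose1977}. For constant coefficients these can have smaller
operation counts than our bounds. We do not know whether, for generic
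coefficients, Theorem~\ref{thm:multi}(iii) survives when the stencil
size is replaced by the number of nonzero entries.

\subsection{Flexible Krylov methods}

The example of Section~\ref{sec:flexible} uses a global transform
within each layer. It remains open whether a few different two-level
preconditioners, local in every direction and with small coarse fronts,
can together form a direct method.

\end{document}
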